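# Comparing with Representatives Is Not Optimal for Learning a Partition into Four or More Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of recovering a hidden partition of $n$ items into at most $k$ clusters from same-cluster queries, where $k$ is known. The standard algorithm compares each item with one representative per cluster in random order and omits the last comparison. It spends $\frac{k+1}{2}-\frac1k$ queries per item. Dvořák, Jelínek, Král', Kynčl and Saks proved that this rate is optimal for $k=3$ and conjectured that it is optimal for every $k$. We disprove the conjecture for every $k\ge4$. We also show that the term $1/k$ has the wrong order of magnitude: it can be replaced by $\Omega(1/(\sqrt k\log k))$, although by nothing larger than $1/(2\ln k)$. Our algorithms never err, and their expected query bounds hold for every input.

## 1 Introduction

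Let $V$ be a set of $n$ items, each carrying one of $k$ hidden colors. A *same-cluster query* asks whether two items have the same color. The goal of *partition learning* is to recover the color classes with as few queries as possible. This is the basic model of clustering with a human in the loop, and it has been studied in crowdsourced entity resolution [4, 5], in the labeling of training data [6, 7], and in graph learning [2, 3].

The standard algorithm, which we call Seq, keeps one representative per cluster and compares each new item with the representatives until it finds a match. When $k$ is known, an item that fails $k-1$ comparisons must belong to the remaining cluster. With the representatives in random order, the expected number of queries per item is

$$
f(k):=\frac1k\sum_{i=1}^{k}\min\{i,k-1\}=\frac{k+1}{2}-\frac1k=\frac{k^2+k-2}{2k}. \tag{1}
$$

There is good evidence in favor of Seq. Among deterministic algorithms it is exactly optimal in the worst case, for every $k$ [1, 3]. Among randomized algorithms it is optimal up to a constant factor [4, 5]. Dvořák, Jelínek, Král', Kynčl and Saks [1] proved that the optimal expected number of queries is $f(k)n+O(1)$ for $k=3$, and conjectured the same formula for all $k$.

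The conjecture asserts that nothing is gained by classifying many items jointly. In this paper, we show that joint classification helps as soon as there are four clusters.

### 1.1 Our contributions

Let $Q(n,k)$ be the optimal worst-case expected number of queries, and define the *saving per item*

$$
g_k:=\frac{k+1}{2}-\limsup_{n\to\infty}\frac{Q(n,k)}{n}.
$$

Seq gives $g_k\ge1/k$, and the conjecture implies $g_k=1/k$. Our results are the following.

- We design Twin (Algorithm 1), which proves that $g_k>1/k$ for every $k\ge4$ (Theorem 1). Since $Q(n,2)=n-1$ and the case $k=3$ is settled in [1], the conjecture holds exactly when $k\le3$.
- We design Grid (Algorithm 2), which proves that $g_k=\Omega(1/(\sqrt k\log k))$ (Theorem 2). This exceeds the conjectured saving by a factor of order $\sqrt k/\log k$.
- As a complement, we show that $g_k\le1/(2\ln k)$ for $k\ge3$ (Proposition 1).

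To our knowledge, these are the first algorithms to improve on the rate (1) for any $k$. They do not determine the exact order of $g_k$.

### 1.2 Related work

**Exact same-cluster queries.** Reyzin and Srivastava [2] analyzed Seq as a method for learning the components of a graph. The deterministic complexity is $(k-1)n-\binom k2$ [1, 3]. Randomized lower bounds of order $nk$ appear in [4, 5]. Lutz, de Panafieu, Stein and Scott [6] studied average-case complexity for algorithms that must be correct for any number of clusters. Such algorithms cannot classify an item by elimination, which is the source of our savings.

**Other query models.** Noisy answers were studied in [8, 9], queries on more than two items in [7, 10], and limited adaptivity in [10, 11]. We use only exact pairwise queries.

**Techniques.** Preparing many partially resolved structures before using them is reminiscent of the mass production of partial orders by Schönhage, Paterson and Pippenger [12]. The last step of Twin uses the classical fact that Huffman coding [13] is more efficient on pairs of ternary symbols than on single ones. The difficulty is to realize such a code with same-cluster queries at no extra cost. Proposition 1 uses the two-color connectivity argument for uniquely colorable graphs [14], which also underlies the deterministic bound in [3].

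## 2 Problem statements

**Problem 1 (Partition learning with known $k$).** The learner knows $n$ and $k$. An unknown coloring of $V$ with at most $k$ colors is fixed in advance. The learner makes adaptive, randomized same-cluster queries and must always output the correct partition. We write $Q(n,k)$ for the least possible worst-case expected number of queries.

A set of items is *rainbow* if their colors are known to be distinct. The colors themselves may be unknown. A *frame* is a rainbow set of size $k$. We use two subroutines for a rainbow set $S$.

- $\mathrm{Search}(v,S)$ compares $v$ with the items of $S$ in a fresh uniformly random order. It stops at the first positive answer or when $S$ is exhausted.
- $\mathrm{Extend}(S)$, for $|S|<k$, draws fresh items one at a time and searches for each in $S$. An item that is found is attached to its match and needs no further queries. The first item that is not found is returned.

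A *round* is a procedure that receives a frame $R$ of representatives and a stream of fresh items, and determines the colors of all the items it draws. For some constant $L=L(k)$, it makes between $1$ and $L$ calls to Extend and at most $L$ other queries. We write $T$ for its total number of queries and $D$ for the number of items it draws.

We design rounds with $\mathbb E[T]<f(k)\,\mathbb E[D]$ when the colors in the stream are independent and nearly uniform. Lemma 2 in Appendix A turns such a round into an algorithm for Problem 1. If the cluster sizes are nearly equal, that algorithm repeats the round. Otherwise it runs Seq with the large clusters first, which already beats (1).

## 3 Four or more clusters

In this section we design Twin. Name four of the colors $0,1,2,3$, and use the same symbols for their representatives. Throughout the section, the representatives of the other $k-4$ colors are included in the argument of every call to Extend. Thus every returned item has a color in $\{0,1,2,3\}$.

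**Algorithm details.** Given a rainbow pair $(s,s')$, the subroutine $\mathrm{Shuffle}(s,s')$ computes

$$
\begin{aligned}
w&\leftarrow\mathrm{Extend}(\{s,s'\}), & w'&\leftarrow\mathrm{Extend}(\{s,s',w\}),\\
q&\leftarrow\mathrm{Extend}(\{w,w'\}), & q'&\leftarrow\mathrm{Extend}(\{w,w',q\}),
\end{aligned}
$$

and returns $(q,q')$. These items carry the colors of $s$ and $s'$ in an unknown order. At the end of the round, when the colors of $s,s'$ are known, one more query identifies $w$ and $w'$.

> **Algorithm 1: Twin**
>
> Run the following procedure, called Seed, twice on fresh items.
>
> 1. $z\leftarrow\mathrm{Extend}(\{0\})$ and $(y,y')\leftarrow\mathrm{Shuffle}(0,z)$.
> 2. $v\leftarrow\mathrm{Extend}(\{y\})$ and $(x,x')\leftarrow\mathrm{Shuffle}(y,v)$.
> 3. Query $x'=0$. If no, take exit E1.
> 4. $u\leftarrow\mathrm{Extend}(\{2,3\})$. Query $y=u$. If yes, take exit E2.
> 5. Query $y'=u$. If no, take exit E3.
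> 6. $h\leftarrow\mathrm{Extend}(\{0,3\})$. Query $z=h$. If yes, take exit E4.
> 7. Query $z=1$. If yes, take exit E5. Otherwise take exit E6.
>
> If both runs take exit E6, finish them jointly. Otherwise finish each separately. The finishing queries are listed in Appendix B.

**Analysis.**

**Theorem 1.** *For every $k\ge4$ there is $\varepsilon_k>0$ such that*

$$
Q(n,k)\le\Big(\frac{k^2+k-2}{2k}-\varepsilon_k\Big)n+O_k(n^{2/3}).
$$

*Proof sketch.* Under uniform colors, a run of Seed that is finished separately costs exactly $f(k)$ queries per item. With probability $1/48$ it takes exit E6, where three equally likely states remain: $(h,z)\in\{(1,2),(1,3),(2,3)\}$. Resolving them costs $5/3$ queries on average. Two such runs can be resolved together with $29/9<2\cdot\frac53$ queries, starting with a comparison of their items $h$. Hence Twin strictly beats Seq under uniform colors. Continuity and Lemma 2 extend the improvement to all inputs. The complete proof is in Appendix B. ∎

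**Comparison with three clusters.** An item that is uniform over three colors also has three states. Comparing two independent items of that kind gives a positive answer with probability at most $1/3$. At exit E6 the item $h$ has one color with probability $2/3$, so the comparison splits the nine joint states into five and four. Seed uses the fourth color to produce this bias at no cost.

## 4 Many clusters

The constant $\varepsilon_k$ obtained from Twin is tiny. In this section we design Grid, whose saving is much larger than $1/k$ when $k$ is large.

**Algorithm details.** To *copy* a subset $A$ of a frame $F$, we complete $F\setminus A$ to a new frame by $|A|$ calls to Extend. The new items carry the colors of $A$ in an unknown order.

Grid builds a second frame $X$, divides both $X$ and $R$ into blocks, and copies every block. Each color then has a *row*, which is its block in $X$, and a *column*, which is its block in $R$. A *cell* is the set of colors with a given row and column. When a copied item from row $i$ matches a copied item from column $j$, their color lies in cell $(i,j)$. If that cell turns out to contain only one color, the pair is classified by elimination.

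> **Algorithm 2: Grid**
>
> Let $s=\lceil\sqrt k/2\rceil$ and $t=\lceil k/s\rceil$. Fix $t$ positive block sizes, each at most $s$, that sum to $k$.
>
> 1. Build a frame $X$ from the empty set by $k$ calls to Extend.
> 2. Partition $R$ into blocks $R_1,\dots,R_t$ of these sizes. Partition $X$ uniformly at random into blocks $X_1,\dots,X_t$ of these sizes.
> 3. Make a copy $Y_i$ of each $X_i$ and a copy $U_j$ of each $R_j$.
> 4. For $i=1,\dots,t$, declare all columns *open* and repeat the following phase while $Y_i\neq\emptyset$.
>    - (a) Pick a pivot $y\in Y_i$ uniformly at random. Search for it in the union of the $U_j$ with $j$ open. Let $u\in U_j$ be its match.
>    - (b) For each $x\in X_i$, in random order, search for $x$ among the still unmatched items of $R_j$. Let $M\subseteq R_j$ be the set of matches.
>    - (c) If $|M|=1$, assign $y$ and $u$ to that color without a query. Otherwise search for $y$ in $M$. Then search for each other item of $M$ among the unidentified items of $Y_i$, and among those of $U_j$.
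>    - (d) Delete the items with the colors of $M$ from $X_i,Y_i,U_j,R_j$, and close column $j$.

**Analysis.** Let $H_k=\sum_{i\le k}1/i$.

**Theorem 2.** *For every $k\ge4$,*

$$
Q(n,k)\le\Big(\frac{k+1}{2}-\frac{1}{136\sqrt k\,H_k}\Big)n+O_k(n^{2/3}).
$$

*Proof sketch.* Step (b) looks expensive, since it compares almost all pairs in $X_i\times R_j$. However, its negative answers close column $j$ for the rest of row $i$, which shortens later searches. A potential argument shows that these effects cancel exactly in expectation. Under uniform colors we obtain

$$
\mathbb E[T]=\frac{k+1}{2}\,\mathbb E[D]-\mathbb E[\text{number of cells with exactly one color}].
$$

The last expectation is $\Omega(k)$, whereas $\mathbb E[D]=O(k^{3/2}\log k)$. The complete proof is in Appendix C. ∎

**Limits on the saving.** The saving per item must still tend to zero as $k$ grows. The proof is in Appendix D.

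**Proposition 1.** *For every $k\ge3$ and every $n$,*

$$
Q(n,k)\ge\Big(\frac{k+1}{2}-\frac1{2\ln k}\Big)n-k-\frac{k^2}{4}.
$$

## 5 Conclusions

We showed that comparing each item with cluster representatives attains the optimal randomized rate only for $k\le3$. For large $k$, the saving satisfies

$$
\Omega\Big(\frac1{\sqrt k\log k}\Big)\le g_k\le\frac1{2\ln k},
$$

in place of the conjectured $1/k$. The exact order of $g_k$ remains open, as does the exact value of $g_4$.

## Appendix A. Basic lemmas

We write $\mathbb E_p$ for expectation when the colors in the stream are i.i.d. with law $p$. Let $d(p)$ be the total variation distance from $p$ to the uniform law on the $k$ colors.

### A.1 The cost of Extend

**Lemma 1.** *Consider a call $\mathrm{Extend}(S)$ with $|S|=k-m$, and condition on the entire past, including all colors drawn so far. Let $\pi>0$ be the total probability of the $m$ colors missing from $S$. The returned color has law $p$ conditioned on these colors. The numbers $T'$ of queries and $D'$ of draws in the call satisfy $\mathbb E_p[D']=1/\pi$ and*

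$$
\mathbb E_p[T']=\frac{k+1+(k\pi-m)}{2}\,\mathbb E_p[D']-\frac{m+1}{2}. \tag{2}
$$

*In particular, for uniform $p$,*

$$
\mathbb E[T']=f(k)\,\mathbb E[D']-f(m). \tag{3}
$$

*Proof.* The call performs rejection sampling, which gives the law of the returned color and the mean of $D'$. Each rejected item costs $(k-m+1)/2$ queries on average, and the returned item costs $k-m$. Therefore

$$
\mathbb E_p[T']+\frac{m+1}2=\Big(\frac1\pi-1\Big)\frac{k-m+1}{2}+(k-m)+\frac{m+1}2=\frac{k-m+1}{2\pi}+\frac k2,
$$

which is (2). For uniform $p$ we have $\pi=m/k$, so $\mathbb E[D']/k=1/m$, and (3) follows. ∎

### A.2 From rounds to worst-case inputs

**Lemma 2.** *Let $k\ge4$, $0<\eta\le1/(4k)$ and $\lambda>0$. Suppose that a round satisfies $\mathbb E_p[T]\le\lambda\,\mathbb E_p[D]$ whenever $d(p)\le2\eta$. Then*

$$
Q(n,k)\le n\max\{\lambda,\ f(k)-k\eta/4\}+O(n^{2/3}),
$$

*where the implied constant does not depend on $n$.*

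*Proof.* Fix a coloring, and let $p$ be its vector of color proportions. Sample $\lceil n^{2/3}\rceil$ items with replacement and classify them by Seq. The empirical proportions $\hat p$ satisfy $\mathbb E\|\hat p-p\|_1=O(n^{-1/3})$. The algorithm now distinguishes two cases.

*Case 1: $d(\hat p)>\eta$.* Number the colors so that $\hat p_1\ge\dots\ge\hat p_k$, and run Seq in this order. Colors absent from the sample are appended as they are discovered. The cost is at most

$$
n\sum_i\hat p_i\min\{i,k-1\}+nk\|\hat p-p\|_1 .
$$

The second term contributes $O(n^{2/3})$ in expectation.

For the first term, put $P_j=\sum_{i\le j}(\hat p_i-1/k)$. This sequence is concave, vanishes at $j=0$ and $j=k$, and has maximum $d(\hat p)$. It lies above the piecewise linear function through these three points, so $\sum_{j=1}^{k-1}P_j\ge k\,d(\hat p)/2$. Summation by parts gives

$$
\sum_i\hat p_i\min\{i,k-1\}=f(k)-\sum_{j=1}^{k-2}P_j\le f(k)-\Big(\frac k2-1\Big)d(\hat p)\le f(k)-\frac{k\eta}4 .
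$$

*Case 2: $d(\hat p)\le\eta$.* The sample then contains all $k$ colors and supplies the frame $R$. Independently of the sample, permute $V$ uniformly at random and cut it into chunks of $B=\lceil n^{1/3}\rceil$ items. Classify the fewer than $B$ leftover items by Seq.

In each chunk, run rounds until the chunk is exhausted. A comparison of an item with itself is answered yes. If the last round is interrupted, classify the at most $L$ items returned by its calls to Extend using Seq. The output is always correct, and a chunk always costs $O(B)$ queries.

By Markov's inequality, $\|\hat p-p\|_1>\eta$ has probability $O(n^{-1/3})$, so this event contributes $O(n^{2/3})$ queries. Outside it we have $d(p)\le2\eta$, and every color has probability at least $1/(2k)$.

The color sequence of a fixed chunk is within total variation distance $B^2/n$ of an i.i.d. sequence with law $p$. Replacing it by that sequence changes its expected cost by $O(B^3/n)=O(1)$. Continue the i.i.d. sequence indefinitely, and let $\tau\le B$ be the round in which its $B$-th item is drawn. Each call to Extend needs at most $2k$ further draws in expectation, so completing round $\tau$ takes at most $2kL$ further draws in expectation. By Wald's identity,

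$$
\mathbb E\sum_{r\le\tau}T_r=\mathbb E[\tau]\,\mathbb E_p[T]\le\lambda\,\mathbb E[\tau]\,\mathbb E_p[D]=\lambda\,\mathbb E\sum_{r\le\tau}D_r\le\lambda(B+2kL).
$$

Thus each chunk costs at most $\lambda B+O(1)$ in expectation. Summing over the chunks gives $\lambda n+O(n^{2/3})$. ∎

## Appendix B. Analysis of Twin

Colors are uniform until Section B.3. We identify each item with its color and write $[3]=\{1,2,3\}$.

Assign a *credit* of $f(m)$ to each call to Extend with $m$ missing colors. By (3),

$$
\mathbb E[T]-f(k)\,\mathbb E[D]=\mathbb E[\text{queries outside Extend}]-\mathbb E[\text{total credit}]. \tag{4}
$$

We have $f(1)=0$, $f(2)=1$ and $f(3)=5/3$. A call to Shuffle earns credit $2$ and requires one final query for $w,w'$. We therefore count it as credit $1$ and ignore that query. It returns the two colors in uniformly random order, independently of all earlier colors.

### B.1 One run of Seed breaks even

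**Lemma 3.** *A run of Seed can be finished so that its expected number of queries outside Extend equals its expected credit. Exit E6 has probability $1/48$, and finishing from it takes $5/3$ queries on average.*

*Proof.* A *state* is an assignment of colors to $z,y,y',v,x,x'$, and to $u,h$ once they exist. Conditioned on the answers to the queries written in lines 3–7, all consistent states are equally likely. The values of $y'$ and $v$ are determined by the others. We go through the exits in order.

**Exit E1.** For each $z\in[3]$, write $[3]\setminus\{z\}=\{\alpha,\beta\}$. After line 2 there are twelve states with this value of $z$, in three groups of four:

- $x'=0$, with either ($y=0$, $x\in[3]$) or ($y=x=z$);
- $x'=z$, with either ($y=z$, $x\in\{0,\alpha,\beta\}$) or ($y=x=0$);
- $x'\in\{\alpha,\beta\}$, with $x=y\in\{0,z\}$.

So E1 has probability $2/3$. To finish, identify $z$ with $5/3$ queries on average and ask $x'=z$. If no, ask $y=0$ and $x'=\alpha$. If yes, ask $x=0$, followed by $y=0$ after a yes and by $x=\alpha$ after a no. The average is $14/3$ queries.

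If the run continues past line 3, twelve states remain:

- type I (nine states): $y=0$, $y'=z$, and $x,z\in[3]$;
- type II (three states): $y'=0$ and $x=y=z\in[3]$.

Adding $u\in\{0,1\}$ gives 24 states.

**Exit E2.** Ten states have $y=u$: the nine of type I with $u=0$, and the one of type II with $z=u=1$. To finish, ask $z=1$. If no (six states), ask $z=2$ and identify $x$ with $5/3$ queries on average. If yes (four states), ask $x=1$, followed by $u=0$ after a yes and by $x=2$ after a no. The average is $\frac6{10}\cdot\frac{11}3+\frac4{10}\cdot3=\frac{17}5$.

**Exit E3.** Of the other fourteen states, eight have $y'\ne u$. In these, $u=1$, $z\in\{2,3\}$, and either ($y=0$, $x\in[3]$) or ($x=y=z$). To finish, ask $z=2$. Then ask $x=z$, followed by $y=0$ after a yes and by $x=1$ after a no. This takes three queries.

Six states remain: ($u=z=1$, $x\in[3]$) and ($u=0$, $x=z\in[3]$). The type is now determined by $u$. Adding $h\in\{1,2\}$ gives twelve states.

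**Exit E4.** Five states have $z=h$, namely

$$
(u,z,x)\in\{(1,1,1),(0,1,1),(1,1,2),(1,1,3),(0,2,2)\}.
$$

To finish, ask $x=1$. If yes, ask $u=0$. If no, ask $x=3$, and after another no ask $z=1$. The average is $12/5$.

**Exit E5.** Four of the remaining seven states have $z=1$. In these, $h=2$ and either ($u=1$, $x\in[3]$) or ($u=0$, $x=1$). Ask $x=1$, followed by $u=0$ after a yes and by $x=2$ after a no. This takes two queries.

**Exit E6.** In the last three states, $u=0$, $x=y=z$ and $(h,z)\in\{(1,2),(1,3),(2,3)\}$. Ask $h=1$, and after a yes ask $z=2$. The average is $5/3$.

We summarize these counts.

| Exit | Probability $\times144$ | Queries in lines 3–7 | Finishing queries | Contribution $\times144$ |
|---|---|---|---|---|
| E1 | 96 | 1 | 14/3 | 544 |
| E2 | 20 | 2 | 17/5 | 108 |
| E3 | 16 | 3 | 3 | 96 |
| E4 | 5 | 4 | 12/5 | 32 |
| E5 | 4 | 5 | 2 | 28 |
| E6 | 3 | 5 | 5/3 | 20 |

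The expected number of queries is $828/144=23/4$. Lines 1 and 2 earn credit $16/3$. Lines 4 and 6 each earn credit $1$, and they are reached with probabilities $1/3$ and $1/12$. The expected credit is $\frac{16}3+\frac13+\frac1{12}=\frac{23}4$. ∎

### B.2 Finishing two runs jointly

**Lemma 4.** *Two independent runs that both took exit E6 can be finished with $29/9$ queries on average.*

*Proof.* Let $(h,z)$ and $(\bar h,\bar z)$ be their states. Ask $h=\bar h$.

If no (four states), ask $h=1$. Exactly one run has first coordinate $1$, and one more query determines its second coordinate. Each of these states costs three queries.

If yes (five states), ask $z=2$ and $\bar z=2$. In three states at least one answer is yes, which forces $h=\bar h=1$. In the other two states, also ask $h=1$.

Seven states cost three queries and two cost four, for a total of $29$. ∎

### B.3 Proof of Theorem 1

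The finishing rules cover every possible coloring, so Twin is a round. By (4) and Lemmas 3 and 4, under uniform colors it satisfies

$$
\mathbb E[T]=f(k)\,\mathbb E[D]-\frac1{48^2}\Big(\frac{10}3-\frac{29}9\Big)<f(k)\,\mathbb E[D].
$$

Choose $\lambda$ with $\mathbb E[T]/\mathbb E[D]<\lambda<f(k)$. There are finitely many possible color sequences for the items returned by Extend. By Lemma 1, $\mathbb E_p[T]$ and $\mathbb E_p[D]$ are therefore finite sums of functions of $p$ that are continuous at the uniform law. Hence there is $\eta\in(0,1/(4k)]$ such that $\mathbb E_p[T]\le\lambda\,\mathbb E_p[D]$ whenever $d(p)\le2\eta$. Lemma 2 gives the theorem with $\varepsilon_k=\min\{f(k)-\lambda,\ k\eta/4\}$. ∎

## Appendix C. Analysis of Grid

### C.1 The cost of line 4

Let $Z$ be the number of cells containing exactly one color. Using the initial block sizes, put

$$
\Phi_0=\binom k2+\sum_i\binom{|X_i|}2+\sum_j\binom{|R_j|}2 .
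$$

**Lemma 5.** *For every $p$ with full support, line 4 identifies all items correctly and makes $3k+\Phi_0/2-\mathbb E[Z]$ queries in expectation.*

*Proof.* While row $i$ is being processed, each of its remaining colors lies in an open column. This holds at the start of the row and ensures that step (a) finds a match. Step (b) then finds exactly the colors of cell $(i,j)$, which include the color of $y$. Step (c) identifies all their copies. Step (d) deletes them before closing the column, which preserves the invariant. This proves correctness.

*Positive answers.* Consider a phase with $|M|=c$. If $c=1$, it has two positive answers. Otherwise it has $1+c+1+2(c-1)=3c$. Each nonempty cell is processed once, so the total is $3k-Z$.

*Negative answers.* At the start of a phase, let $\ell$ be the number of remaining colors, let $o$ be the number of those in open columns, and let $a=|X_i|$. Using the current block sizes, define

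$$
\Phi=\binom\ell2+\sum_{i'}\binom{|X_{i'}|}2+\sum_{j'}\binom{|R_{j'}|}2-a(\ell-o).
$$

The last term vanishes at the start and at the end of each row. Thus $\Phi$ goes from $\Phi_0$ to $0$ and changes only within phases.

Let $b=|R_j|$ for the column found in step (a), and put

$$
\Delta=\binom a2-\binom{a-c}2+\binom b2-\binom{b-c}2 .
$$

The phase replaces $(\ell,o,a,b)$ by $(\ell-c,\,o-b,\,a-c,\,b-c)$. It therefore decreases $\Phi$ by

$$
\Delta+\binom c2+c(o-c)+(a-c)(b-c). \tag{5}
$$

We next count the negative answers in the phase, averaging over its random orders. Step (a) has $(o-1)/2$ of them.

In step (b), consider items $x\in X_i$ and $r\in R_j$ with different colors.

- If neither color is in the cell, they are always compared.
- If only the color of $x$ is in the cell, they are compared when $r$ precedes the match of $x$ in the search. This has probability $1/2$.
- If only the color of $r$ is in the cell, they are compared when $x$ is processed before the match of $r$. This has probability $1/2$.
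- If both colors are in the cell, both events must occur. This has probability $1/4$.

In step (c), the search for $y$ has $(c-1)/2$ negative answers on average. The searches in $Y_i$ run over sets of sizes $a-1,\dots,a-c+1$, and so have $\frac12\big[\binom{a-1}2-\binom{a-c}2\big]$ in total. The same holds for $U_j$ with $b$ in place of $a$. These expressions are also correct for $c=1$, where they vanish.

Twice the average number of negative answers in the phase is therefore

$$
(o-1)+\Big[2(a-c)(b-c)+c(a+b-2c)+\binom c2\Big]+\big[(c-1)+\Delta-(a-1)-(b-1)\big]. \tag{6}
$$

Subtracting (5) from (6) leaves

$$
(a-1)(b-1)-(c-1)(o-1). \tag{7}
$$

We claim that (7) has conditional mean zero. Since $X$ contains every color once, line 2 assigns the colors to rows uniformly at random, whatever $p$ is. Condition on the colors of all earlier pivots and on all cells processed so far. The remaining colors of the current row then form a uniform $a$-subset of the $o$ open colors.

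Given also the color of the new pivot, the other $a-1$ colors of the row form a uniform subset of the other $o-1$ open colors. Exactly $b-1$ of these lie in column $j$. Hence $c-1$ is hypergeometric, and

$$
(o-1)\,\mathbb E[c-1]=(a-1)(b-1).
$$

This also holds when $o=1$, since then $a=b=1$. Conditioning further on the cell leaves a uniform $(a-c)$-subset of the $o-b$ colors that stay open, so the uniformity persists.

Summing over the at most $k$ phases shows that the expected number of negative answers is $\Phi_0/2$. ∎

### C.2 Proof of Theorem 2

Put $\gamma=1/(17\sqrt k\,H_k)$ and $\eta=\gamma/(2k)$, and suppose that $d(p)\le2\eta$. In every call to Extend with $m$ missing colors, we then have $k\pi-m\le\gamma$ and $\pi\ge m/(2k)$.

Copying a block of size $a$ uses one call for each $m=1,\dots,a$, and

$$
\sum_{m=1}^a\frac{m+1}2=a+\frac12\binom a2 .
$$

Building $X$ is the case $a=k$. By (2), lines 1–3 make at most $\frac{k+1+\gamma}2\,\mathbb E_p[D]-3k-\Phi_0/2$ queries in expectation. Adding Lemma 5 gives

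$$
\mathbb E_p[T]\le\frac{k+1+\gamma}{2}\,\mathbb E_p[D]-\mathbb E[Z]. \tag{8}
$$

A given color shares its column with at most $s-1$ others. Each of them lies in its row with probability at most $(s-1)/(k-1)$. So it shares its cell with probability at most

$$
\frac{(s-1)^2}{k-1}\le\frac{k}{4(k-1)}\le\frac13,
$$

and $\mathbb E[Z]\ge2k/3$. Since $t\le2\sqrt k+1$ and $k\ge4$,

$$
\mathbb E_p[D]\le2k(H_k+2tH_s)\le2kH_k(4\sqrt k+3)\le11k^{3/2}H_k .
$$

Thus $\mathbb E[Z]\ge\gamma\,\mathbb E_p[D]$, and (8) yields $\mathbb E_p[T]\le\frac{k+1-\gamma}2\,\mathbb E_p[D]$. Lemma 2 now gives a rate of at most

$$
\max\Big\{\frac{k+1}2-\frac\gamma2,\ f(k)-\frac\gamma8\Big\}\le\frac{k+1}2-\frac1{136\sqrt k\,H_k}. \qquad ∎
$$

## Appendix D. Proof of Proposition 1

Color the items independently and uniformly. By averaging over the learner's randomness, it suffices to consider a deterministic algorithm that is always correct. Let $N^+$ and $N^-$ be its numbers of positive and negative answers.

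Fix two colors $\alpha\ne\beta$. Condition on the set $W$ of items having one of these colors, and on the colors of all other items. Consider the graph of queries made inside $W$. Exchanging $\alpha$ and $\beta$ on one of its components preserves every answer so far. This has two consequences:

- The final graph is connected, since otherwise two different partitions would be consistent with the answers.
- A query joining two components is negative with conditional probability $1/2$.

The expected number of negative answers between colors $\alpha$ and $\beta$ is thus at least $(\mathbb E|W|-1)/2=n/k-1/2$. Summing over pairs of colors,

$$
\mathbb E[N^-]\ge\frac{k-1}2\,n-\frac{k^2}4 . \tag{9}
$$

Give each leaf of the decision tree the weight $(1/k)^{N^+}(1-1/k)^{N^-}$. These weights sum to at most one. Each leaf is reached by at most $k!$ colorings, so the leaf reached has entropy at least $(n-k)\ln k$. Gibbs' inequality and the bound $\ln\frac k{k-1}\le\frac1{k-1}$ give

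$$
\mathbb E[N^+]\ln k+\frac{\mathbb E[N^-]}{k-1}\ge(n-k)\ln k .
$$

Since $(k-1)\ln k\ge1$ for $k\ge3$, we may substitute (9) to obtain

$$
\mathbb E[N^++N^-]\ge n-k+\Big(1-\frac1{(k-1)\ln k}\Big)\mathbb E[N^-]\ge\Big(\frac{k+1}2-\frac1{2\ln k}\Big)n-k-\frac{k^2}4 . \qquad ∎
$$
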